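# Universal Approximation for All Time by Continuous-Time Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate for an evolution equation should be accurate and stable over long times. Park et al. (2023) proved that the continuous-time Fourier neural operator (CTFNO) is universal on a bounded time interval, with a network that depends on the target, the horizon and the accuracy. We prove universality on the whole half-line. One six-layer network with fixed weights approximates every continuous evolution for all $t\ge0$, within any positive continuous tolerance $\epsilon(t)$. Only twelve scalar time signals depend on the target. We also prove that stable CTFNOs approximate exactly the stable evolutions, with no assumption of contraction, dissipation or compact orbits. For this in the $L^2$ norm, four layers are necessary and sufficient. On bounded intervals one layer is enough.

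## 1 Introduction

The CTFNO of Park et al. (2023) predicts the solution of a partial differential equation (PDE) at time $t$ in a single evaluation. It does so by modulating the weights of a Fourier neural operator (FNO; Li et al., 2021). Its authors give two guarantees. The model is universal on each interval $[0,T]$, and it is stable for all $t\ge0$ if its modulated weights stay bounded.

These guarantees leave two questions open. The first is whether one network can be accurate for all time. The usual proofs project a compact set of outputs onto finitely many Fourier modes, but on the half-line solutions can grow, mix or concentrate, and compactness is lost. The second is which evolutions can be approximated once the network must be stable.

We answer both questions. Every continuous evolution can be approximated for all time, with an error that decays as fast as desired, and the same weights serve every target. The network can be chosen stable precisely when the target is stable. A linear transport equation shows that our depth bound for stable approximation is optimal.

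## 2 Background

**Continuous-time FNO.** We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with normalized measure. A *symbol* is a bounded matrix-valued function $R$ on $\mathbb Z^d$ with $R(-\xi)=\overline{R(\xi)}$. Its Fourier multiplier is denoted by $R(D)$.

**Definition 2.1** (Park et al., 2023). A CTFNO of depth $L$ and width $d_v$ is a family $\mathcal N_t=Q\circ\mathcal L_L(t)\circ\cdots\circ\mathcal L_1(t)\circ P$, where $P\in\mathbb R^{d_v\times d_a}$, $Q\in\mathbb R^{d_u\times d_v}$ and
$$
\mathcal L_\ell(t)v=\sigma\big(W_\ell\psi_{w,\ell}(t)v+\psi_{b,\ell}(t)b_\ell+\varphi_\ell(t,D)R_\ell(D)v\big).
$$
Here $W_\ell$ is a matrix, $R_\ell$ is a symbol and $b_\ell\in L^2(\mathbb T^d;\mathbb R^{d_v})$. Time enters through a continuous *embedding* $\theta:[0,\infty)\to\mathbb R^c$:
$$
\psi_{w,\ell}(t)=\operatorname{diag}(B_\ell\theta(t)),\qquad \psi_{b,\ell}(t)=\operatorname{diag}(B'_\ell\theta(t)),\qquad \varphi_\ell(t,\xi)=\theta(t)^TA_\ell(\xi),
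$$
with matrices $B_\ell,B'_\ell$ and $\mathbb C^c$-valued symbols $A_\ell$. All data other than $\theta$ are called *weights*. The network is *band-limited* if every $R_\ell$ has finite support.

This is the layer of their formal theorem, with biases and continuous modulations, restricted to the finite-dimensional time embedding of their Section 3.1.

**Activations.** Unless stated otherwise, $\sigma$ is a *rectifier*, meaning a Lipschitz function with
$$
\sigma(z)-\sigma(-z)=z,\qquad \lim_{z\to-\infty}\sigma(z)=0. \tag{1}
$$
Examples are ReLU, SiLU, softplus and the GeLU used by Park et al. A bounded activation gives bounded outputs, so it cannot be universal on the half-line.

**Approximation on bounded intervals.** Let $s,s'\ge0$ and let $K\subset H^s(\mathbb T^d;\mathbb R^{d_a})$ be compact. An *evolution on $K$* is a continuous map $(t,a)\mapsto\mathcal G_t(a)$ from $[0,\infty)\times K$ to $H^{s'}(\mathbb T^d;\mathbb R^{d_u})$. No semigroup law is assumed. The theorem of Park et al. concerns evolutions defined on all of $H^s$. For each $K$, each $T<\infty$ and each $\epsilon>0$, it gives a CTFNO with error below $\epsilon$ on $[0,T]\times K$.

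## 3 Solution Operators on the Half-Line

### 3.1 Universal Approximation

Our first result removes the horizon. Its formal version, Theorem A.2, is proved in Appendix A.

**Theorem 3.1 (Informal).** *One CTFNO with six layers and fixed weights approximates every evolution for all $t\ge0$, within any positive continuous tolerance $\epsilon(t)$. Only its time embedding has to be chosen.*

The target may be chaotic, and its orbits may be unbounded.

### 3.2 Stability

**Definition 3.2.** An evolution is *stable on $K$* if the maps $\mathcal G_t$, $t\ge0$, are equicontinuous on $K$ and $\sup_t\operatorname{diam}\mathcal G_t(K)<\infty$. A CTFNO is *stable* if
$$
\sup_t\|W_\ell\psi_{w,\ell}(t)\|+\sup_{t,\xi}\|\varphi_\ell(t,\xi)R_\ell(\xi)\|<\infty\quad\text{for all }\ell, \tag{2}
$$
and $\mathcal N_t:H^s\to H^{s'}$ is Lipschitz uniformly in $t$.

Condition (2) is the stability criterion of Park et al. For $s'=0$ it implies the Lipschitz requirement.

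They call a PDE stable if $(\mathcal G_t)$ is equicontinuous at every point of $H^s$. Such a PDE is stable on every $K$. Indeed, the equivalence relation $\sup_t\|\mathcal G_t(a)-\mathcal G_t(a')\|_{H^{s'}}<\infty$ has open classes, so it has only one class. This supremum is then a finite continuous function of $(a,a')$, and hence is bounded on $K\times K$.

**Theorem 3.3 (Stable universality).** *For an evolution $\mathcal G$ on $K$, the following are equivalent.*

1. *$\mathcal G$ is stable on $K$.*
2. *For every $\epsilon>0$ there is a stable CTFNO with $\sup_{t\ge0}\sup_{a\in K}\|\mathcal G_t(a)-\mathcal N_t(a)\|_{H^{s'}}\le\epsilon$.*

*In statement 2 one can use the fixed weights of Theorem 3.1. If the width and weights may depend on $\mathcal G,K,\epsilon$, then five layers suffice, and four suffice when $s'=0$.*

The theorem covers unitary groups, transport by smooth incompressible flows, and continuous nonexpansive semigroups on $L^2$. The proof is in Appendix B.

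### 3.3 Optimality

The next two results are proved in Appendix C.

**Theorem 3.4.** *Let $s=s'=0$ and $d_a=d_u=1$.*

*(a) Let $\mathcal G$ be the solution operator of*
$$
\partial_tu+\sin(x_1)\,\partial_{x_1}u+\tfrac12\cos(x_1)\,u=0. \tag{3}
$$
*Each $\mathcal G_t$ is a linear isometry, so $\mathcal G$ is stable. Suppose that a stable CTFNO has at most three layers, or is band-limited, or has a bounded embedding. Then, whatever its width,*
$$
\liminf_{t\to\infty}\ \max_{a\equiv\pm1}\|\mathcal G_t(a)-\mathcal N_t(a)\|_{L^2}\ge1 .
$$

*(b) Let $\mathcal G$ be the solution operator of $\partial_tu+\partial_{x_1}u=u$. There is a compact $K$ on which every band-limited CTFNO, stable or not, has unbounded error.*

The zero network has error $1$ in (a). Thus four is the exact depth for stable universality in $L^2$. The absence of a frequency cutoff in Theorems 3.1 and 3.3 is also necessary.

When the maps $\mathcal G_t$ form a precompact family, these obstructions disappear.

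**Proposition 3.5.** *Let $\sigma$ be any Lipschitz, $C^\infty$, nonpolynomial function. If $\{\mathcal G_t:t\ge0\}$ is precompact in $C(K;H^{s'})$, then $\mathcal G$ is a uniform limit on $[0,\infty)\times K$ of one-layer band-limited CTFNOs with bounded embeddings. For $s'=0$, precompactness is necessary for approximation with bounded embeddings at any depth.*

Applied to $\mathcal G_{\min(t,T)}$, this gives the theorem of Park et al. with $L=1$.

## 4 Related Work

**Universality of neural operators.** Kovachki et al. (2021) proved that FNOs are universal, and Park et al. (2023) build on that proof. Lanthaler et al. (2023) showed that a spatial average supplies enough nonlocality. Their model has one hidden layer between nonlinear lifting and projection networks. Yu et al. (2021) obtained operator networks of bounded width and growing depth. Recent results for evolutions treat a single time step (Xie and Rowley, 2026) or a bounded interval (Blessing et al., 2026). We know of no earlier theorem that gives universality of a neural operator on the half-line for arbitrary evolutions, or that characterizes the limits of stable ones.

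**Approximation for all time.** Recurrent networks have time-uniform guarantees under fading memory (Grigoryeva and Ortega, 2018) and under contraction-type hypotheses (Hanson and Raginsky, 2020; Bishop, 2022). Those models have finitely many parameters and no time embedding, so their task differs from ours. We use an embedding and need no such hypothesis.

**Sources of the techniques.** Approximation within a tolerance function goes back to Carleman (1927). Storing a countable dense family in one object is the idea behind the universal function of Birkhoff (1929) and the activation of Maiorov and Pinkus (1999). We keep a standard activation and store such families in a bias and in Fourier multipliers. We also use three classical devices: the random signs of Khintchine and Paley–Zygmund, the duality proof of approximate controllability for the heat equation, and the replacement of averages by fast switching, as in relaxed control.

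## 5 Conclusion & Limitations

CTFNOs are universal on the half-line, and requiring stability excludes exactly the unstable targets.

These are existence theorems. The embedding depends on the whole target evolution and need not be produced by a finite network, so the results say nothing about extrapolation from data. The fixed weights contain infinitely many numbers, and we give no bound on the growth of $\theta$. The optimal depth is determined only for stable networks with $L^2$ outputs. We have not optimized the width or the number of signals.

## References

- Birkhoff, G. D. Démonstration d'un théorème élémentaire sur les fonctions entières. *C. R. Acad. Sci. Paris*, 1929.
- Bishop, A. N. Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks. arXiv:2211.08018, 2022.
- Blessing, J., Schmocker, P., Sgarabottolo, A. Neural operators approximate strongly continuous convex monotone semigroups. arXiv:2609.02727, 2026.
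- Carleman, T. Sur un théorème de Weierstrass. *Ark. Mat. Astron. Fys.*, 1927.
- Grigoryeva, L., Ortega, J.-P. Echo state networks are universal. *Neural Networks*, 2018.
- Hanson, J., Raginsky, M. Universal simulation of stable dynamical systems by recurrent neural nets. *L4DC*, 2020.
- Kovachki, N., Lanthaler, S., Mishra, S. On universal approximation and error bounds for Fourier neural operators. *JMLR*, 2021.
- Lanthaler, S., Li, Z., Stuart, A. M. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.
- Leshno, M., Lin, V. Ya., Pinkus, A., Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- Li, Z., et al. Fourier neural operator for parametric partial differential equations. *ICLR*, 2021.
- Maiorov, V., Pinkus, A. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 1999.
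- Park, Y., Choi, J., Yoon, C., Song, C., Kang, M. Learning PDE solution operator for continuous modeling of time-series. arXiv:2302.00854, 2023.
- Xie, X., Rowley, C. W. Inertial manifold neural operator for dissipative time-dependent partial differential equations. arXiv:2608.23546, 2026.
- Yu, A., Becquey, C., Halikias, D., Mallory, M. E., Townsend, A. Arbitrary-depth universal approximation theorems for operator neural networks. arXiv:2109.11354, 2021.

## A Universal Approximation

### A.1 Notation

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | the $L^2$ norm |
| $\Lambda$ | the isometry $(1-\Delta)^{s'/2}:H^{s'}\to L^2$ |
| $P_N$ | projection onto frequencies with $\lvert\xi\rvert_\infty\le N$ |
| $C_\sigma$ | the Lipschitz constant of $\sigma$ |
| $S_M$ | the square wave $\operatorname{sgn}\sin(Mx_1)$, $M\in\mathbb N$ |
| $\mathbf e_1$ | the first coordinate vector of $\mathbb R^d$ |

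Scalar functions act on vectors coordinatewise, and a scalar added to a vector is added to each coordinate. We use two Lipschitz *gates*,
$$
\mathsf g(u,y)=\sigma(u+y)-\sigma(y),\qquad \mathsf m(u,y)=\mathsf g(u,y)-\mathsf g(u,-y).
$$
We have $|\mathsf g(u,y)|\le C_\sigma|u|$, so both gates vanish at $u=0$. By (1),
$$
\lim_{y\to+\infty}\mathsf g(u,y)=u,\qquad \lim_{y\to-\infty}\mathsf g(u,y)=0,\qquad \lim_{y\to\pm\infty}\mathsf m(u,y)=\pm u. \tag{4}
$$
For $u\in L^2$, dominated convergence turns these into $L^2$ limits.

A layer *outputs* $u$ if $u$ is a fixed linear combination of its channels. The next layer can absorb this combination into its weights. In particular, a layer can *carry* $u$ exactly in the two channels $\sigma(u)$ and $\sigma(-u)$.

### A.2 Proof of universal approximation

We use the following classical result.

**Lemma A.1** (Leshno et al., 1993). *If $\sigma$ is continuous and not a polynomial, the functions $z\mapsto\sigma(u\cdot z+c)$ span a dense subspace of $C(X)$ for every compact $X\subset\mathbb R^n$.*

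**Theorem A.2 (Universal approximation on the half-line).** *Fix a rectifier $\sigma$, dimensions $d,d_a,d_u$, and $s'\ge0$. There are CTFNO weights with $C^\infty$ biases and*
$$
L=6\ \ (L=5\text{ if }s'=0),\qquad d_v=8d_a+12d_u+16,\qquad c=13
$$
*that have the following property. For every $s\ge0$, compact $K\subset H^s$, evolution $\mathcal G$ on $K$, and continuous $\epsilon:[0,\infty)\to(0,\infty)$, there is a $C^\infty$ embedding $\theta$, with first coordinate $1$, such that*
$$
\sup_{a\in K}\|\mathcal G_t(a)-\mathcal N_t(a)\|_{H^{s'}}<\epsilon(t)\qquad\text{for all }t\ge0 .
$$
*The network is Lipschitz from $L^2$ to $C([0,T];H^{s'})$ for every $T<\infty$.*

The $H^s$ and $L^2$ topologies agree on $K$, so we regard $K$ as a compact subset of $L^2$.

The proof has three parts. We first approximate each time slice by a shallow operator. We then build a fixed module that imitates every shallow operator. Finally, we let two modules alternate in time.

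#### Shallow operators

A *frame* is a nonempty finite list $(q_j,k_j)_{j\le n}$. Each $q_j\in\mathbb R^{d_u}$ is a nonzero multiple of a coordinate vector, and each $k_j$ is a finitely supported $1\times d_a$ symbol. For scalar functions $\beta_j\in L^2$, put
$$
F_\beta(a)=\sum_{j=1}^nq_j\,\sigma\big(k_j(D)a+\beta_j\big).
$$
A *filter* is a finitely supported scalar symbol $\omega$ with $|\omega|\le1$.

**Lemma A.3.** *Let $\mathcal H$ be an equicontinuous family of maps $K\to L^2(\mathbb T^d;\mathbb R^{d_u})$ with $\sup_{f\in\mathcal H}\operatorname{diam}f(K)<\infty$, and let $\delta>0$. There is a single frame such that, for every $f\in\mathcal H$, there are biases $\beta$, a filter $\omega$ and $u_*\in L^2$ with*
$$
\sup_{a\in K}\|f(a)-u_*-\omega(D)F_\beta(a)\|\le\delta .
$$

*Proof.* It suffices to obtain error $4\delta$. Let $C_0>0$ bound the diameters.

*Step 1: interpolation.* Equicontinuity is uniform on the compact set $K$. Choose $\tau>0$ such that $\|a-a'\|<3\tau$ implies $\|f(a)-f(a')\|\le\delta$ for all $f\in\mathcal H$. Choose $N$ with $\|a-P_Na\|<\tau$ on $K$.

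Cover $P_NK$ by open balls of radius $\tau$ centered at $P_Na_1,\dots,P_Na_m$, with $a_l\in K$. Let $(\chi_l)$ be a subordinate continuous partition of unity. If $\chi_l(P_Na)>0$, then $\|a-a_l\|<3\tau$. None of these choices depends on $f$.

Given $f$, put $u_*=f(a_1)$. Let $e_l$ be a Fourier truncation of $f(a_l)-u_*$ with error at most $\delta$. Then
$$
\Big\|f(a)-u_*-\sum_l\chi_l(P_Na)e_l\Big\|\le2\delta\qquad(a\in K). \tag{5}
$$
The trigonometric polynomial $e=(e_1,\dots,e_m)$ satisfies $\|e\|^2\le mC_0^2$.

*Step 2: removing concentration.* Write $e=\sum_pv_p$, where $v_p$ is the real-valued component of $e$ with frequencies in the pair $p=\{\xi,-\xi\}$. Then $|v_p(x)|^2\le2\|v_p\|^2$. For independent uniform signs $\omega_p$, at every point $x$,
$$
\mathbb E\Big|\sum_p\omega_pv_p\Big|^4=\Big(\sum_p|v_p|^2\Big)^2+2\sum_{p\ne p'}(v_p\cdot v_{p'})^2\le12\|e\|^4 .
$$
Integrate in $x$ and choose signs that do at least as well as the mean. They define a filter $\omega$ such that $g=\omega(D)e$ satisfies
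$$
e=\omega(D)g,\qquad \|g\|_{L^4}^4\le12m^2C_0^4 .
$$
Set $r=4mC_0^2/\delta$, which is independent of $f$, and let $\bar g=g\mathbf 1_{\{|g|\le r\}}$. Then $\|g-\bar g\|\le\|g\|_{L^4}^2/r\le\delta$. The numbers $\chi_l(P_Na)$ do not depend on $x$, so
$$
\Big\|\sum_l\chi_l(P_Na)e_l-\omega(D)\sum_l\chi_l(P_Na)\bar g_l\Big\|\le\delta. \tag{6}
$$

*Step 3: one network for all $f$.* Let $z(a,x)$ list the real and imaginary parts of $\hat a(\zeta)e^{i\zeta\cdot x}$ for $|\zeta|_\infty\le N$. Every real linear form in $z(a,x)$ equals $k(D)a(x)$ for a finitely supported symbol $k$. Let $\pi(x)=(\cos x_\nu,\sin x_\nu)_{\nu\le d}$. The set
$$
X=\{(z(a,x),\pi(x),v):a\in K,\ x\in\mathbb T^d,\ v\in(\mathbb R^{d_u})^m,\ |v|\le r\}
$$
is compact. Since $(z,\pi)$ determines $P_Na$ continuously, $\sum_l\chi_l(P_Na)v_l$ is a continuous function on $X$. It does not depend on $f$.

Apply Lemma A.1 to each coordinate. The function is uniformly within $\delta$ of a sum
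$$
\sum_jq_j\,\sigma\big(u_j\cdot z+u_j'\cdot(\pi,v)+c_j\big).
$$
Define the frame by $k_j(D)a=u_j\cdot z(a,\cdot)$, and set $\beta_j=u_j'\cdot(\pi,\bar g)+c_j$. Then $F_\beta(a)$ is within $\delta$ of $\sum_l\chi_l(P_Na)\bar g_l$. Combine this with (5), (6) and $|\omega|\le1$. ∎

#### A fixed module

Three scalars are enough to generate any bias function approximately.

**Lemma A.4.** *For every $r\in\mathbb N$ there is $b\in C^\infty(\mathbb T^d;\mathbb R^r)$ such that the functions*
$$
Y(\alpha)=e^{\Delta}\,\mathsf g(\alpha_1b,\ \alpha_2\cos x_1-\alpha_3),\qquad\alpha\in\mathbb R^3,
$$
*are dense in $L^2(\mathbb T^d;\mathbb R^r)$.*

*Proof.* Let $U_k=\{x:1/(k+1)<x_1<1/k\}$. The subspace $e^\Delta C_c^\infty(U_k;\mathbb R^r)$ is dense in $L^2$. Indeed, if $h$ is orthogonal to it, the real analytic function $e^\Delta h$ vanishes on $U_k$. It then vanishes everywhere, and so $h=0$.

Let $(h_k)$ be a dense sequence in $L^2$. Choose $f_k\in C_c^\infty(U_k;\mathbb R^r)$ with $\|e^\Delta f_k-h_k\|<1/k$. Choose positive numbers $1=\varepsilon_0\ge\varepsilon_1\ge\cdots$ with $\varepsilon_k\|f_k\|_{C^k}\le2^{-k}\varepsilon_{k-1}$. Then $b=\sum_{k\ge1}\varepsilon_kf_k$ is smooth.

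Take $\alpha=(1/\varepsilon_k,\ \mu,\ \mu\cos(1/k))$ and let $\mu\to\infty$. By (4),
$$
Y(\alpha)\to e^\Delta\Big(f_k+\varepsilon_k^{-1}\sum_{j>k}\varepsilon_jf_j\Big).
$$
This limit is within $1/k+2^{-k}$ of $h_k$. Every tail of $(h_k)$ is dense, so the lemma follows. ∎

Next we construct symbols that contain every finite pattern at some high frequency. Multiplication by a square wave selects the pattern.

**Lemma A.5.** *There are scalar symbols $\gamma_0,\gamma_1$ with disjoint supports, and a $1\times d_a$ symbol $\eta$, with the following properties. The limits are in $L^2$, uniformly for $u$ in compact subsets of $L^2$.*

*(a) For each filter $\omega$ and each $i\in\{0,1\}$, there is a sequence $M\to\infty$ along which*
$$
S_M\,\gamma_i(D)(S_Mu)\to\omega(D)u .
$$

*(b) Let $k_1,\dots,k_n$ be finitely supported $1\times d_a$ symbols. Let $\rho_1,\dots,\rho_n$ be real trigonometric polynomials in one variable with only odd frequencies. There are $\lambda_*>0$ and a sequence $M\to\infty$ along which*
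$$
\lambda_*\eta(D)(S_Mu)-\sum_j\rho_j(Mx_1)\,k_j(D)u\to0 .
$$

*Proof.* Fix $p\in\mathbb N$. Let $\mathcal X$ be the set of arrays $\Gamma:(\mathbb Z\setminus\{0\})\times\mathbb Z^d\to\mathbb C^{1\times p}$ with $|\Gamma|\le1$ and $\Gamma(-m,-\zeta)=\overline{\Gamma(m,\zeta)}$. Under pointwise convergence, $\mathcal X$ is compact and metrizable. Choose a sequence $(\Gamma_l)$ whose even and odd subsequences both accumulate at every point of $\mathcal X$.

Choose integers with $M_l>2l$ and $M_{l+1}>lM_l+2l+1$. The symmetric sets
$$
Z_l=\{mM_l\mathbf e_1+\zeta:\ 0<|m|\le l,\ |\zeta|_\infty\le l\}
$$
are disjoint, and each of their points has a unique such representation. Define $\gamma^p_i(mM_l\mathbf e_1+\zeta)=\Gamma_l(m,\zeta)$ on $Z_l$ when $l\equiv i\pmod 2$, and $\gamma_i^p=0$ elsewhere.

Let $c_m$ be the Fourier coefficients of $\operatorname{sgn}\sin$. They are nonzero exactly when $m$ is odd. Suppose that $\Gamma\in\mathcal X$ vanishes outside finitely many values of $\zeta$, and put
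$$
T_Mu=\sum_{m\ne0}\sum_\zeta c_m\,\Gamma(m,\zeta)\,\hat u(\zeta)\,e^{i(mM\mathbf e_1+\zeta)\cdot x}.
$$
Since $\sum|c_m|^2=1$, these operators are bounded on $L^2$ uniformly in $M$.

Take $l\to\infty$ along indices of parity $i$ with $\Gamma_l\to\Gamma$. For $u=ve^{i\zeta\cdot x}$ with $|v|=1$, Parseval's identity and dominated convergence give
$$
\|\gamma_i^p(D)(S_{M_l}u)-T_{M_l}u\|^2\le\sum_{m\ne0}|c_m|^2\,\big|\gamma_i^p(mM_l\mathbf e_1+\zeta)-\Gamma(m,\zeta)\big|^2\to0 .
$$
By linearity and uniform boundedness, this convergence holds uniformly on compact subsets of $L^2$.

For (a), take $\gamma_i=\gamma_i^1$ and $\Gamma(m,\zeta)=\omega(\zeta)$. Then $T_Mu=S_M\,\omega(D)u$, and $S_M^2=1$ almost everywhere.

For (b), take $\eta=\gamma_0^{d_a}$. Set $\Gamma(m,\zeta)=(\lambda_*c_m)^{-1}\sum_j\hat\rho_j(m)k_j(\zeta)$ for odd $m$, and $\Gamma=0$ for even $m$. This array has finite support, so it lies in $\mathcal X$ when $\lambda_*$ is large. ∎

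We now define the module. Fix $Y$ from Lemma A.4 with $r=3d_u+2$. Split $y=Y(\alpha)$ into fields $y_0,y_+,y_-$ with values in $\mathbb R^{d_u}$ and scalar fields $y_1,y_2$. For $i\in\{0,1\}$ and real numbers $\lambda,\kappa,w$, set
$$
\begin{aligned}
h&=\eta(D)\,\mathsf m(\lambda a,y_1),\\
\Phi&=\sigma(h+y_+)-\sigma(h+y_-),\\
\mathcal M^i(a;\alpha,\lambda,\kappa,w)&=\mathsf m\big(\kappa\,\gamma_i(D)\Phi,\ y_2\big)+wy_0 .
\end{aligned} \tag{7}
$$
When $\kappa=w=0$, the module is exactly zero for all $\alpha$ and $\lambda$.

**Lemma A.6.** *Given a frame, $K$ and $\delta>0$, there are $\lambda_*,\kappa_*>0$ with the following property. For all biases $\beta$, filters $\omega$, functions $u_*\in L^2$ and $i\in\{0,1\}$, there is $\alpha\in\mathbb R^3$ such that*
$$
\big\|\mathcal M^i(a;\alpha,\lambda_*,w\kappa_*,w)-w\big(u_*+\omega(D)F_\beta(a)\big)\big\|<\delta\qquad(a\in K,\ 0\le w\le1).
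$$

*Proof. Step 1: the gains.* Put $\kappa_*=2\sum_j|q_j|$. Partition $[0,\pi)$ into arcs $I_j\subset\mathbb T$ of normalized measure $|q_j|/\kappa_*$. The function $\chi_j=\mathbf 1_{I_j}-\mathbf 1_{I_j+\pi}$ has only odd frequencies. Choose Fourier partial sums $\rho_j$ of $\chi_j$ with
$$
\kappa_*C_\sigma\sum_j\|\rho_j-\chi_j\|\ \sup_{a\in K}\|k_j(D)a\|_{L^\infty}<\delta. \tag{8}
$$
Take $\lambda_*$ and the sequence of integers $M$ from Lemma A.5(b). Neither gain depends on $\beta,\omega,u_*$ or $i$.

*Step 2: placing the neurons on thin strips.* Define
$$
V_M(a)=\kappa_*\sum_j\frac{q_j}{|q_j|}\,\mathbf 1_{I_j}(Mx_1)\,\sigma\big(k_j(D)a+\beta_j\big).
$$
The functions $\mathbf 1_{I_j}(Mx_1)$ converge weak-$*$ in $L^\infty$ to $|q_j|/\kappa_*$. Hence $V_M(a)\to F_\beta(a)$ weakly in $L^2$. The operator $\omega(D)$ has finite rank and the maps $V_M$ are uniformly Lipschitz. Therefore $\omega(D)V_M\to\omega(D)F_\beta$ in norm, uniformly on $K$.

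Let $\widetilde V_M$ be obtained from $V_M$ by replacing each $k_j(D)a$ with $h_M=\lambda_*\eta(D)(S_Ma)$. Where $Mx_1\in I_j$, we have $k_j(D)a=\sum_l\chi_l(Mx_1)k_l(D)a$. Thus
$$
\|\widetilde V_M(a)-V_M(a)\|\le\kappa_*C_\sigma\Big\|h_M-\sum_l\chi_l(Mx_1)k_l(D)a\Big\|.
$$
By (8) and Lemma A.5(b), we can fix $M$ with $\sup_K\|\omega(D)\widetilde V_M-\omega(D)F_\beta\|<\delta$. The set $\widetilde V_M(K)$ is compact. Lemma A.5(a), applied to each coordinate, therefore gives $M'$ with
$$
\sup_{a\in K}\big\|S_{M'}\gamma_i(D)\big(S_{M'}\widetilde V_M(a)\big)-\omega(D)F_\beta(a)\big\|<\delta. \tag{9}
$$

*Step 3: the fields.* For the moment, allow arbitrary $y\in L^2$ in (7), with $\lambda=\lambda_*$ and $\kappa=w\kappa_*$. For $\mu>0$, take
$$
y_0=u_*,\qquad y_1=\mu S_M,\qquad y_2=\mu S_{M'}.
$$
Let the $\nu$-th coordinate of $y_\pm(x)$ be $\beta_j(x)$ if $Mx_1\in I_j$ and $\pm S_{M'}(x)q_{j,\nu}>0$. At all other points, let it be $-\mu$.

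Let $\mu\to\infty$. By (1), (4) and dominated convergence, we obtain successively in $L^2$
$$
h\to h_M,\qquad \kappa_*\Phi\to S_{M'}\widetilde V_M(a),\qquad \mathcal M^i\to w\Big(S_{M'}\gamma_i(D)\big(S_{M'}\widetilde V_M(a)\big)+u_*\Big).
$$
Since $\sigma$ is bounded on $(-\infty,0]$, the norm $\|\Phi\|$ is bounded uniformly in $\mu$ and $a\in K$. The module is thus Lipschitz in $(a,w)\in K\times[0,1]$ uniformly in $\mu$, so the last limit is uniform. By (9), some finite $\mu$ makes the supremum of the error smaller than $\delta$.

Finally, (7) is Lipschitz in $y\in L^2$, uniformly in $(a,w)$. By Lemma A.4 we may replace $y$ by some $Y(\alpha)$ and keep the strict inequality. ∎

#### Proof of Theorem A.2

*The weights.* Take
$$
\theta=(1,\ \alpha^0,\lambda^0,\kappa^0,w^0,\ \alpha^1,\lambda^1,\kappa^1,w^1)\in\mathbb R^{13}
$$
and
$$
\mathcal N_t(a)=\Lambda^{-1}\sum_{i=0,1}\mathcal M^i\big(a;\alpha^i(t),\lambda^i(t),\kappa^i(t),w^i(t)\big). \tag{10}
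$$
To realize (10) as a CTFNO, run the two modules in separate channels, each with its own copy of $a$.

1. Layer 1 carries $a$. Through its modulated bias it also outputs $\alpha_1b$, $\alpha_2\cos x_1$ and $\alpha_3$.
2. Layer 2 carries $a$ and outputs $\mathsf g(\alpha_1b,\alpha_2\cos x_1-\alpha_3)$.
3. Layer 3 forms $y$ with the symbol $e^{-|\xi|^2}$ and forms $\lambda a$ with $\psi_{w,3}$. It outputs $\mathsf m(\lambda a,y_1)$ and carries $y$.
4. Layer 4 forms $h$ with the symbol $\eta$. It outputs $\Phi$ and carries $y_0,y_2$.
5. Layer 5 forms $wy_0$ with $\psi_{w,5}$. Its symbol is $\gamma_i$ in module $i$, and $\varphi_5=\kappa^0\mathbf 1_{\operatorname{supp}\gamma_0}+\kappa^1\mathbf 1_{\operatorname{supp}\gamma_1}$. The supports are disjoint, so $\varphi_5\gamma_i=\kappa^i\gamma_i$. The layer outputs $\mathcal M^i$.
6. Layer 6 applies $\Lambda^{-1}$ to $\mathcal M^0+\mathcal M^1$ and carries the result to $Q$. If $s'=0$, this layer is omitted and $Q$ forms the sum.

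All other modulations equal $1$. Each module uses at most $4d_a+2r+4=4d_a+6d_u+8$ channels per layer, and unused channels receive zero outgoing weights. No weight depends on $s,K,\mathcal G$ or $\epsilon$. The Lipschitz assertion follows from (7), because $\theta$ is continuous and so bounded on $[0,T]$.

*The embedding.* Put $f_t=\Lambda\mathcal G_t$. On each bounded interval, $t\mapsto f_t\in C(K;L^2)$ is uniformly continuous and $\epsilon$ has a positive minimum. We can therefore choose $0=t_0<t_1<\cdots\to\infty$ such that, with $t_{-1}=-1$,
$$
\sup_{a\in K}\|f_t(a)-f_{t_k}(a)\|<\epsilon(t)/2\qquad\text{for }t\in J_k:=[t_{k-1},t_{k+1}]\cap[0,\infty).
$$
Put $\delta_k=\frac18\min_{J_k}\epsilon$. Apply Lemma A.3 to the one-element family $\{f_{t_k}\}$ and then Lemma A.6, each with accuracy $\delta_k/2$. This gives $\alpha_{(k)},\lambda_k,\kappa_k$ with
$$
\big\|\mathcal M^{k\bmod2}(a;\alpha_{(k)},\lambda_k,w\kappa_k,w)-wf_{t_k}(a)\big\|\le\delta_k\qquad(a\in K,\ 0\le w\le1). \tag{11}
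$$

Let $(w_k)$ be a smooth partition of unity on $[0,\infty)$ with $\operatorname{supp}w_k$ compact in $(t_{k-1},t_{k+1})$. Define
$$
w^i=\sum_{k\equiv i\ (2)}w_k,\qquad \kappa^i=\sum_{k\equiv i\ (2)}\kappa_kw_k .
$$
Successive supports of the same parity are separated by gaps. So there are smooth functions $\alpha^i,\lambda^i$ equal to $\alpha_{(k)},\lambda_k$ on $\operatorname{supp}w_k$ whenever $k\equiv i$. While these controls move across a gap, module $i$ is exactly zero.

At any time, at most one $w_k$ of each parity is positive. By (10) and (11), for every $a\in K$,
$$
\|\mathcal G_t(a)-\mathcal N_t(a)\|_{H^{s'}}\le\sum_kw_k(t)\|f_t(a)-f_{t_k}(a)\|+\sum_{k:\,w_k(t)>0}\delta_k\le\tfrac34\epsilon(t).\qquad∎
$$

## B Stability

**Proof of Theorem 3.3.**

*Necessity.* Suppose that statement 2 holds. For every $\epsilon>0$ there is $C_\epsilon$ such that
$$
\|\mathcal G_t(a)-\mathcal G_t(a')\|_{H^{s'}}\le2\epsilon+C_\epsilon\|a-a'\|_{H^s}\qquad(t\ge0,\ a,a'\in K).
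$$
This gives both equicontinuity and the bound on diameters.

*Sufficiency with fixed weights.* Let $\mathcal G$ be stable on $K$. Repeat the proof of Theorem A.2 with constant $\epsilon$, so that every $\delta_k$ equals $\epsilon/8$. Lemma A.3 now applies to the whole family $\{f_t:t\ge0\}$ and gives one frame for all $k$. Lemma A.6 then gives (11) with $\lambda_k=\lambda_*$ and $\kappa_k=\kappa_*$ independent of $k$.

Take $\lambda^i\equiv\lambda_*$. The signals $w^i$ and $\kappa^i=\kappa_*w^i$ are bounded. The remaining signals $\alpha^i$ enter only the bias of the first layer, so (2) holds. The modules are therefore Lipschitz on $L^2$ uniformly in $t$. By (10), the same is true of $\mathcal N_t:L^2\to H^{s'}$, and hence of $\mathcal N_t:H^s\to H^{s'}$.

*Removing one layer.* Keep the common frame $(q_j,k_j)_{j\le n}$ and build it into the weights. Use Lemma A.4 with $r=2n+d_u+1$ to generate $y_0$, $y_2$ and scalar fields $y_{j,\pm}$. Replace layers 3 and 4 by a single layer. Its symbol forms $y$ and all $k_j(D)a$. It carries $y_0,y_2$ and outputs
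$$
\Phi=\sum_jq_j\Big[\sigma\big(k_j(D)a+y_{j,+}\big)-\sigma\big(k_j(D)a+y_{j,-}\big)\Big].
$$

We verify the conclusion of Lemma A.6 for this module, with $\kappa_*=1$. By Lemma A.5(a), there is $M'$ for which (9) holds with $F_\beta$ in place of $\widetilde V_M$. Set $y_0=u_*$ and $y_2=\mu S_{M'}$. Set $y_{j,\pm}=\beta_j$ where $S_{M'}=\pm1$, and $y_{j,\pm}=-\mu$ elsewhere. Then $\Phi\to S_{M'}F_\beta(a)$ as $\mu\to\infty$.

The rest of Step 3 of that lemma, the construction of the embedding and the stability argument are unchanged. The network has five layers, or four if $s'=0$. ∎

## C Further Results

### C.1 Proof of Theorem 3.4

Call a family in $L^2$ *tame* if it lies in $C+V$, where $C$ is compact and $V$ is a finite-dimensional subspace.

**Lemma C.1.** *If $\{z_t\}$ is tame and $\{v_t\}$ is precompact in $L^2$, then $\{\mathsf g(v_t,z_t)\}$ and $\{\sigma(z_t)-(z_t)_+\}$ are precompact in $L^2$.*

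*Proof.* We may treat each coordinate separately. We claim that every sequence $(z_n)$ in a finite-dimensional space $V$ has a subsequence converging almost everywhere in $[-\infty,\infty]$.

Use induction on $\dim V$. The claim is clear for bounded sequences. Otherwise, pass to a subsequence with $\|z_n\|\to\infty$ and $z_n/\|z_n\|\to z\ne0$ in $V$, hence almost everywhere. On $\{z\neq0\}$, the sequence tends to $+\infty$ or $-\infty$. The restriction of $V$ to $\{z=0\}$ has smaller dimension, so the induction hypothesis applies there.

The claim extends to tame sequences, since their compact parts have subsequences converging almost everywhere to finite limits.

Now take a subsequence along which $z_n$ converges in this sense and $v_n\to v$ in $L^2$. We have $\|\mathsf g(v_n,z_n)-\mathsf g(v,z_n)\|\le C_\sigma\|v_n-v\|$. Moreover, $\mathsf g(v,z_n)$ converges in $L^2$ by (4) and dominated convergence.

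For the second family, $\sigma(z)-z_+$ is continuous and tends to $0$ at both infinities, by (1). Dominated convergence applies again. ∎

**Proof of (a).** Equation (3) implies $\partial_t(u^2)+\partial_{x_1}(u^2\sin x_1)=0$, so it preserves the $L^2$ norm. Direct substitution gives
$$
\mathcal G_t(\pm1)=\pm U_t,\qquad U_t(x)=(\cosh t+\sinh t\,\cos x_1)^{-1/2}.
$$
We have $\|U_t\|=1$ and $U_t\to0$ almost everywhere, so $U_t\to0$ weakly in $L^2$.

Put $D_t=\mathcal N_t(1)-\mathcal N_t(-1)$. It suffices to find a precompact family $\{p_t\}\subset L^2$ with $|D_t|\le p_t$. Indeed, then $|\langle D_t,U_t\rangle|\le\langle p_t,U_t\rangle\to0$, and
$$
2\max_{a\equiv\pm1}\|\mathcal G_t(a)-\mathcal N_t(a)\|\ge\|2U_t-D_t\|\ge2-\langle D_t,U_t\rangle\to2 .
$$

Let $T_\ell(t)=W_\ell\psi_{w,\ell}(t)+\varphi_\ell(t,D)R_\ell(D)$ be the linear part of layer $\ell$. We treat the three cases in turn.

*Bounded embedding.* The function $D_t$ depends continuously on $\theta(t)$, so $p_t=|D_t|$ works.

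*Band-limited network.* By (2), the operators $T_\ell(t)$ are uniformly bounded on $L^\infty$. Induction over the layers bounds the difference between the two hidden states in $L^\infty$, uniformly in $t$. A constant $p_t$ works.

*At most three layers.* The operator $T_\ell(t)$ is linear in $\theta(t)$. By (2), it ranges over a bounded subset of a finite-dimensional space of operators. It therefore takes precompact families to precompact families, and tame families to tame families.

Let $z_\ell(t)$ and $z_\ell(t)+v_\ell(t)$ be the arguments of $\sigma$ in layer $\ell$ for the inputs $-1$ and $1$, respectively. Then $\{v_1\}$ is precompact, $\{z_1\}$ is tame, and
$$
v_{\ell+1}=T_{\ell+1}\,\mathsf g(v_\ell,z_\ell). \tag{12}
$$
Write $\beta=\psi_{b,1}(t)b_1$ and decompose
$$
\sigma(z_1)=\beta_++\big(\sigma(\beta)-\beta_+\big)+\mathsf g(z_1-\beta,\beta).
$$
Each coordinate of $\beta_+$ is a multiple of the positive or negative part of the corresponding coordinate of $b_1$. So the first term stays in a finite-dimensional space. Since $\{z_1-\beta\}$ is precompact, the other two terms are precompact by Lemma C.1. Thus $\{\sigma(z_1)\}$ is tame, and so is $\{z_2\}$ if there is a second layer.

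Applying (12) and Lemma C.1 at most twice shows that $\{v_L\}$ is precompact for $L\le3$. Take $p_t=C_\sigma\|Q\|\,|v_L(t)|$. ∎

**Proof of (b).** Here $\mathcal G_t(a)=e^ta(\cdot-t\mathbf e_1)$. Take orthonormal functions $\phi_j$ supported in $\{0<x_1<\pi\}$. The set $K=\{\sum_jc_j\phi_j:|c_j|\le1/j\}$ is compact.

For a band-limited CTFNO, let $E_t(a)\in\mathbb R^m$ list the real and imaginary parts of all Fourier coefficients read by its multipliers. The number $m$ is independent of $t$, and $E_t$ is continuous. The value $\mathcal N_t(a)(x)$ is determined by $t$, $x$, $a(x)$ and $E_t(a)$.

The set $K$ contains the sphere of radius $1/(m+1)$ in $\operatorname{span}(\phi_1,\dots,\phi_{m+1})$. By the Borsuk–Ulam theorem, a continuous map from an $m$-sphere to $\mathbb R^m$ takes equal values at some antipodal pair. So some $a$ on this sphere has $E_t(a)=E_t(-a)$. Then $\mathcal N_t(a)=\mathcal N_t(-a)$ on $\{\pi<x_1<2\pi\}$.

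If $t$ is an odd multiple of $\pi$, both $\mathcal G_t(a)$ and $\mathcal G_t(-a)$ are supported in that set, and they are at distance $2e^t/(m+1)$. The error at such a time is therefore at least $e^t/(m+1)$. ∎

### C.2 Proof of Proposition 3.5

*Sufficiency.* Let $\mathcal G_{t_1},\dots,\mathcal G_{t_m}$ be the centers of open $\epsilon$-balls covering the family. Take $\theta_l(t)$ proportional to $(\epsilon-\|\mathcal G_t-\mathcal G_{t_l}\|_{C(K;H^{s'})})_+$, normalized to have sum $1$, and add the coordinate $\theta_0=1$. This embedding is continuous and bounded, and $\sum_{l\ge1}\theta_l(t)\mathcal G_{t_l}$ is within $\epsilon$ of $\mathcal G_t$.

By Fourier truncation and the Stone–Weierstrass theorem, each coordinate of $\mathcal G_{t_l}$ is a limit in $C(K;H^{s'})$ of sums of products $p(a)e(x)$. Here $p$ is a real polynomial in finitely many Fourier coefficients of $a$, and $e$ is a real trigonometric polynomial.

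Each such product is a polynomial in the vector $z(a,x)$ of Lemma A.3, with trigonometric polynomials as coefficients. Powers of linear forms span the polynomials. So it suffices to approximate
$$
\theta_l(t)\,b(x)\,\big(k(D)a(x)\big)^n, \tag{13}
$$
where $b$ is a real trigonometric polynomial, $k$ is a finitely supported symbol and $n\ge0$.

We differentiate in the weights, as in Leshno et al. (1993). For real $\nu,\tau,\mu,c_0$, the function
$$
\sigma\Big(\nu\,k(D)a+\big(1+\tau\theta_l(t)\big)(c_0+\mu b)\Big)
$$
is an admissible channel of a band-limited first layer. Its derivative $\partial_\mu\partial_\nu^n\partial_\tau$ at $\nu=\tau=\mu=0$ equals (13) multiplied by
$$
\frac{d}{dc_0}\big(c_0\,\sigma^{(n+1)}(c_0)\big).
$$
This factor is nonzero for some $c_0$. Otherwise $c_0\sigma^{(n+1)}(c_0)$ would be constant, hence zero, and $\sigma$ would be a polynomial.

The derivative is a limit of difference quotients, each of which is a finite linear combination of channels. Since $\theta_l$ is bounded and $k(D)K$ is bounded in every $C^r(\mathbb T^d)$, the limit holds in every $C^r(\mathbb T^d)$, uniformly in $(t,a)$. It therefore holds in $H^{s'}$.

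*Necessity.* For fixed weights, the output in $L^2$ is jointly continuous in $(\theta,a)$. A bounded embedding thus makes $\{\mathcal N_t\}$ precompact in $C(K;L^2)$. A family that is uniformly approximable by precompact families is totally bounded, and hence precompact. ∎
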